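# Dimension-Free Audits of Contaminated Samples: The Sharp Label Cost of Recovering the Oracle MMD

Claude

*Autonomous unpublished manuscript*

## Abstract

When a data pool mixes target observations with contaminants, a few verified labels can correct its maximum mean discrepancy (MMD) from a clean reference. Gligić and Farahi show that a uniform audit of $m$ labels recovers the oracle statistic at the asymptotic rate $m^{-1/2}$ for a fixed kernel, and they ask how $m$ must grow with the dimension. We show that it need not grow at all if the audit is sequential. For every kernel with nonnegative features, including Gaussian, Laplace and Matérn kernels of any bandwidth, we recover the oracle squared MMD with root mean squared error

$$
\bar k\left(\delta\sqrt{\frac{\log(2+\delta^{-2})}{m}}+\frac{\log m}{m}\right),
$$

up to a constant depending only on a lower bound for the clean fraction. Here $m$ is the expected number of labels, $\bar k$ is the average kernel value, and $\delta^2$ is essentially the oracle statistic divided by $\bar k$. The bound holds on every finite pool and for arbitrary proxy scores. It is minimax optimal over all sequential audits at every signal level, including both logarithms. In contrast, every estimator based on a uniform audit can need order $2^{d/2}$ labels in dimension $d$, and Horvitz–Thompson corrections under any label-independent design lose a power of $m$ near the null.

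## 1 Introduction

Ecologists counting a patchy species learn little from plots scattered uniformly over a landscape. Adaptive cluster sampling lets one observation trigger further observations nearby, and reweights the results to keep the estimate unbiased [2]. Auditing a large contaminated dataset raises a similar difficulty. A kernel statistic compares nearby points, but a small uniform audit in high dimension may contain no nearby pair.

We work in the contamination model

$$
r=(1-\epsilon)q+\epsilon z,
$$

where the pool follows $r$, the target is $q$, and $z$ is unknown. Gligić and Farahi [1] combine proxy membership scores with a uniform audit to estimate the MMD between $q$ and a reference distribution $p$. Their main theorem says that their estimator, CC–MMD, differs from the fully labeled oracle by an asymptotically Gaussian error of order $m^{-1/2}$. The theorem fixes the kernel, requires a nonvanishing audited fraction, and assumes a Gaussian limit for the sampled-pair terms.

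This leaves two gaps. For a narrow kernel, the statistic can be exponentially small in the dimension, so an error of order $m^{-1/2}$ can overwhelm it. Also, when $p$ is close to $q$, the error should shrink with the signal.

We address both with an audit that samples local patches of the pool and decides from the labels how long to stay in each. The corrected kernel sum remains design-unbiased. Its error scales with the average kernel value and with the signal, and we prove that no audit has a better worst-case rate.

## 2 The Audit Problem and the Target Statistic

**Problem Setup.** Fix a reference sample $X_1,\dots,X_n$, a pool $W_1,\dots,W_N$, proxy scores $\widetilde I_j\in[0,1]$, and unknown labels $I_j\in\{0,1\}$. Put

$$
\Delta_j=I_j-\widetilde I_j,\qquad N_q=\sum_jI_j,\qquad \phi=N_q/N .
$$

A *sequential audit with budget $m$* reveals labels one at a time, using earlier labels and its own randomness. For every labeling, it must reveal at most $m$ labels in expectation. Unless a prior is specified, expectations and the $L^2$ norm $\|\cdot\|_2$ refer only to the audit.

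The letters $c,C,m_0$ denote positive absolute constants, and $C_\alpha$ depends only on $\alpha$. We assume $m\ge m_0$ and write

$$
\ell_m=\frac{\log m}{m},\qquad \rho_m(x)=\sqrt{\frac{x\log(2+1/x)}{m}}+\ell_m ,
$$

with $\rho_m(0)=\ell_m$. The function $\rho_m$ is increasing, and $\rho_m(ax)\le\sqrt a\,\rho_m(x)$ for $a\ge1$.

**Target Quantity and Oracle Estimator.** Let $k$ be a positive definite kernel. Let $\mu_X,\mu_W,\mu_\star$ be the empirical mean embeddings of the reference, the pool, and the clean pooled points. Define

$$
\psi_j=k(W_j,\cdot)-\mu_X,\qquad Q=\Big\|\frac1N\sum_jI_j\psi_j\Big\|^2,\qquad \bar k=\Big\|\frac{\mu_X+\mu_W}{2}\Big\|^2 .
$$

Thus $\bar k$ is the average kernel value under an equal mixture of the two samples. It requires no labels.

The oracle of [1] is the usual MMD U-statistic [3] computed from the reference and the clean points. When $k(x,x)=1$, removing the diagonals from $\|\mu_\star-\mu_X\|^2=Q/\phi^2$ gives

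$$
\widehat{\mathrm{MMD}}^2_\star=\frac{Q}{\phi^2}-\frac{1-\|\mu_\star\|^2}{N_q-1}-\frac{1-\|\mu_X\|^2}{n-1}. \tag{1}
$$

The main task is therefore to estimate $Q$.

**Patches and Probes.** A *patch system* starts from a decomposition into Euclidean vectors,

$$
\langle\psi_j,\psi_l\rangle=\int\langle\psi_{uj},\psi_{ul}\rangle\,\lambda(du).
$$

Each patch $u$ has a probability vector $w_u$, positive wherever $\psi_{uj}\ne0$, and a scale $s_u>0$. All are measurable in $u$, and $\Gamma=\int s_u\,\lambda(du)\in(0,\infty)$.

A *probe* of patch $u$ draws $J\sim w_u$, audits $I_J$, and returns $\xi=b_u+\zeta$, where

$$
b_u=\frac{\sum_j\widetilde I_j\psi_{uj}}{N\sqrt{s_u}},\qquad \zeta=\frac{\Delta_J\psi_{uJ}}{Nw_{uJ}\sqrt{s_u}} .
$$

The system is *admissible* if $\mathbb E\langle\zeta,\zeta'\rangle^2\le1$ for two independent probes of any one patch. With $y_u=\|\mathbb E\xi\|^2$, we have

$$
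Q=\int s_uy_u\,\lambda(du). \tag{2}
$$

Our main case is $k(x,x')=\int g_u(x)g_u(x')\lambda(du)$ with $g_u\ge0$. Put $\bar g_u=n^{-1}\sum_ig_u(X_i)$ and $a_u=N^{-1}\sum_jg_u(W_j)+\bar g_u$, and discard patches with $a_u=0$. Take

$$
\psi_{uj}=g_u(W_j)-\bar g_u,\qquad w_{uj}=\frac{g_u(W_j)+\bar g_u}{Na_u},\qquad s_u=a_u^2. \tag{3}
$$

Then $|\zeta|$, $|b_u|$ and $y_u$ are at most one. This system is admissible for every proxy and labeling, and $\Gamma=4\bar k$.

**Sequentially Audited MMD Estimator.** From $t\ge2$ fresh probes of one patch, form

$$
U_t=\frac1{t(t-1)}\sum_{i\ne i'}\langle\xi_i,\xi_{i'}\rangle .
$$

A *search of depth $H$* starts at level $i=1$. At level $i$, with $t=2^i$, it does the following.

1. Toss a fair coin. On tails, return $Z=0$.
2. If $i<H$, cast up to $5H$ votes, each using a fresh $U_t$. A vote is "small" if $U_t\le8/t$ and "large" otherwise. Move to level $i+1$ as soon as small votes outnumber large votes at this level.
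3. If $i=H$, or if the votes end without a move, return $Z=tU_t$ from a fresh batch.

A *round of depth $H$* draws $B=\lfloor m/(106H)\rfloor$ independent patches from $s_u\lambda(du)/\Gamma$. It runs the search on those with $\|b_u\|\le2$. On the others it sets $Z=U_2-\|b_u\|^2$. The round returns

$$
\int_{\|b_u\|>2}s_u\|b_u\|^2\,\lambda(du)+\frac\Gamma B\sum_{i=1}^BZ_i. \tag{4}
$$

The integral uses no labels, and it vanishes for system (3).

Run a pilot round of depth $\lceil\log_2m\rceil$. Divide its output by $\Gamma$ and project onto $[\ell_m,1/2]$ to obtain $\hat x$. Let $\widehat Q$ be the output of a fresh round of depth $\lceil\log_2(1/\hat x)\rceil$.

To estimate the oracle, compute $\widehat Q$ using (3) and budget $m'=\lfloor m/2\rfloor$. Independently audit $m'$ uniform indices $J_i$, drawn with replacement, and put

$$
\hat\phi=\max\Big\{\frac1m,\ \frac1N\sum_j\widetilde I_j+\frac1{m'}\sum_i\Delta_{J_i}\Big\}.
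$$

The estimator is

$$
\boxed{\ \widehat{\mathrm{MMD}}^2_{\mathrm{SA}}=\frac{\widehat Q}{\hat\phi^2}-\frac1{N\hat\phi}-\frac{1-\|\mu_X\|^2}{n-1}.\ } \tag{5}
$$

**Design-based guarantees.** Our first result concerns the unnormalized sum and applies to every positive definite kernel.

**Theorem 2.1.** *For every admissible patch system, $\widehat Q$ uses at most $m$ labels in expectation, and*

$$
\mathbb E\widehat Q=Q,\qquad \|\widehat Q-Q\|_2\le C\,\Gamma\,\rho_m(Q/\Gamma).
$$

For example, a single uniformly sampled patch is admissible with $\Gamma^2=N^{-2}\sum_{j,l}\langle\psi_j,\psi_l\rangle^2$. This gives the order $m^{-1/2}$ for any bounded kernel. System (3) replaces this root mean square by an average kernel value, which can be exponentially smaller.

## 3 Finite Sample, Asymptotic and Minimax Guarantees

We first pass from $Q$ to the oracle, and then show that the rate cannot be improved. Throughout this section the kernel has nonnegative features and unit diagonal (Assumption A.1). Define the relative signal level

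$$
\delta^2=\frac{|\widehat{\mathrm{MMD}}^2_\star|+1/n+1/N}{\bar k}.
$$

If $\phi\ge\alpha$, then $\delta^2\le C_\alpha$. An error of order $\bar k$ is thus achieved by always answering zero.

**Theorem 3.1 (Oracle recovery).** *Under Assumptions A.1 and A.2, estimator (5) has budget $m$ and satisfies*

$$
\big\|\widehat{\mathrm{MMD}}^2_{\mathrm{SA}}-\widehat{\mathrm{MMD}}^2_\star\big\|_2\le C_\alpha\,\bar k\,\rho_m(\delta^2).
$$

*In particular, the error is at most $C_\alpha\bar k/\sqrt m$.*

**Design-based Asymptotic Normality.** Above the noise level, the error is asymptotically Gaussian. The kernel and dimension may change with $m$, and $m/N$ may tend to zero.

**Theorem 3.2 (CLT).** *Consider a sequence of problems satisfying Assumptions A.1 and A.2 with fixed $\alpha$. Suppose that $m\to\infty$, $\widehat{\mathrm{MMD}}^2_\star\ge1/N$, and $\widehat{\mathrm{MMD}}^2_\star/(\bar k\ell_m)\to\infty$. Then*

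$$
\frac{\widehat{\mathrm{MMD}}^2_{\mathrm{SA}}-\widehat{\mathrm{MMD}}^2_\star}{\sigma}\Rightarrow\mathcal N(0,1),\qquad
\sigma^2=\frac{\operatorname{Var}(\widehat Q\mid\text{pilot})}{\phi^4}+\Big(\frac{2Q}{\phi^3}-\frac1{N\phi^2}\Big)^2\frac{\operatorname{Var}(\Delta_{J_1})}{m'} .
$$

**Minimax Optimality.** Partition the pool into an even number $M$ of cells. For $\theta\in[-1,1]^M$, let $\mathbb E_\theta$ refer to independent labels with success probability $(1+\theta_v)/2$ in cell $v$. Write $\bar\theta=M^{-1}\sum_v\theta_v$ and $\operatorname{var}(\theta)=M^{-1}\sum_v(\theta_v-\bar\theta)^2$. We say that the kernel *resolves $M$ cells* if, for every $\theta$,

$$
\mathbb E_\theta\Big(\frac{4Q}{\bar k}-\operatorname{var}(\theta)\Big)^2+\mathbb E_\theta(2\phi-1-\bar\theta)^2+\frac{1/n+1/N}{\bar k}\le\frac{30}{M}. \tag{6}
$$

Section 4 verifies this for Gaussian kernels, both with $M=2^d$ in dimension $d$ and for every square-integrable pool density.

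**Theorem 3.3 (Lower bounds).** *Suppose the kernel resolves $M\ge Cm^2$ cells, and fix any proxy scores.*

*(a) Let $x\in[\ell_m,1]$. For every sequential audit with budget $m$ and every estimator of the oracle, some labeling with $\phi\ge1/4$ and $\delta^2\le x$ gives error at least $c\bar k\rho_m(x)$ with probability at least $1/4$.*

*(b) Suppose the audit set is chosen without looking at labels, with inclusion probabilities satisfying $\sum_j\pi_j\le m$ and $\pi_{jl}\le\pi_j\pi_l$ for $j\ne l$. For every estimator of the oracle, some labeling with $\phi\ge1/4$ gives error at least $c\bar k$ with probability at least $1/4$.*

*(c) Let $L$ be any audit set chosen without looking at labels, with $\mathbb E|L|\le m$. Let $\widetilde Q$ be a polynomial of degree at most two in the audited labels, with coefficients depending on $L$. If, for some $\gamma>0$ and every labeling,*

$$
\mathbb E(\widetilde Q-Q)^2\le\bar k^2\gamma\,(Q/\bar k+\gamma), \tag{7}
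$$

*then $\gamma\ge cm^{-2/3}$.*

Part (a) matches Theorem 3.1. Part (b) covers uniform audits, stratified random audits, and independent sampling with unequal probabilities. Part (c) covers Horvitz–Thompson corrections under all label-independent designs, including pair and cluster sampling. By Theorem 2.1, $\widehat Q$ satisfies (7) with $\gamma=C\log m/m$.

Away from the null, there is also a lower bound that needs no cell structure.

**Proposition 3.4.** *Let $N\ge C$, and let $\Omega$ be the maximum minus the minimum of*

$$
F(\eta)=\Big\|\sum_j\eta_j\psi_j\Big\|^2\Big/\Big(\sum_j\eta_j\Big)^2,\qquad \eta\in[1/4,3/4]^N .
$$

*For every sequential audit with budget $m$ and every estimator of the oracle, some labeling with $\phi\ge1/8$ gives error at least $c\Omega/\sqrt m-C\sqrt{\bar k/N}$ with probability at least $1/4$.*

The worst-case rate $\bar k/\sqrt m$ is therefore optimal on every pool with $\Omega\asymp\bar k$ and $N\gg m/\bar k$.

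**Remark 3.5 (Accurate proxies).** Suppose the local Brier scores satisfy $\sum_jw_{uj}\Delta_j^2\le\tau$ for all $u$, with $\tau>0$ known. Then (3) remains admissible with $s_u=\tau a_u^2$, and Theorem 2.1 applies with $\Gamma=4\tau\bar k$.

## 4 Examples

Both examples are analytical. Appendix B.3 verifies (6) for each.

**Example 1 – High Dimension.** Let $M=2^d$. Let the pool and the reference each contain $M$ copies of every vertex of $\{\pm1\}^d$, and take $k(x,x')=\exp(-d\|x-x'\|^2/4)$. The bandwidth is approximately the median distance divided by $d$, the rule used in Experiment 3 of [1].

This kernel resolves $2^d$ cells. With at most $c2^{d/2}$ uniformly audited labels, every estimator has worst-case error of order at least $\bar k$. Estimator (5) reaches error $\varepsilon\bar k$ with $C_\alpha/\varepsilon^2$ labels, regardless of $d$.

**Example 2 – Arbitrary Densities.** Let $r\in L^2(\mathbb R^d)$ be any density, and draw both the pool and the reference from $r$. Fix an even $M$. A Gaussian kernel of sufficiently small bandwidth resolves $M$ cells with probability tending to one as $n,N\to\infty$. The labelings in (6) correspond to $q\propto(1+\theta)r$ and $z\propto(1-\theta)r$, with $\theta$ constant on cells.

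Thus no fixed uniform audit size is adequate for all bandwidths, even when $d=1$. The relative accuracy in Theorem 3.1 holds for all of them.

## 5 Discussion

The audit size needed in high dimension depends on how the labels are selected. Uniform audits can need exponentially many labels because they miss nearby pairs. Sampling nearby pairs removes that obstacle, but remains inefficient for small discrepancies.

A small discrepancy may be spread weakly over many patches or concentrated in a few. Our search gives comparable effort to each possibility. Theorem 3.3(a) shows that the resulting logarithmic cost is unavoidable.

**Limitations and Open Challenges.** The improvement requires control of the audit, whereas [1] treats the audited set as given. Our audit is tailored to one reference sample, so it does not supply a reusable training loss. The budget holds in expectation, the constants are not optimized, and the CLT excludes the null. For very wide kernels, $\Omega$ can be much smaller than $\bar k$, and we do not claim optimality on each such pool. The optimal dependence on proxy accuracy and on $\alpha$ also remains open.

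# Appendix

## Related Work

**Audit-corrected kernel statistics.** The problem, the oracle, and the proxy-plus-residual correction for contaminated MMD come from [1]. Farahi and Vashistha [4] treat measurement error, giving an exact design variance and an extension to unequal probabilities. Semi-supervised U-statistics [5] and kernel tests [6] use unlabeled covariates alongside a randomly labeled sample. The former also address degenerate kernels.

**Choosing which labels to collect.** Wang et al. [7] extend active inference [8] to nondegenerate U-statistics and optimize independent inclusion probabilities asymptotically. For unbiased estimation of a bounded linear total, independent sampling is minimax [9]. Theorem 3.3(b) shows that it can be exponentially inefficient for MMD.

**Nested simulation and multiscale search.** Identity (2) is a second moment of a conditional mean, a quantity studied in [10]. Our search borrows randomized truncation with reweighting from [11] and adaptive inner sample sizes from [12]. Dividing effort among dyadic scales is Levin's work-investment idea [13, 14]. Controlling errors through a random walk of noisy votes is familiar from [15].

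**Adaptive testing.** Conditional sampling can remove dependence on domain size in distribution testing [16]. Adaptive sampling from mixtures of coins is studied in [17, 18]. Our lower bound follows [18] in accounting for information one coin at a time. We combine this with a stopped fourth-moment bound that can be summed over all bias scales.

**Positioning.** To our knowledge, the rate $\bar k\rho_m(\delta^2)$, its optimality over sequential audits, and the separation from all label-independent Horvitz–Thompson designs are new.

## A Assumptions

**Assumption A.1 (Nonnegative features).** The kernel satisfies $k(x,x)=1$ and $k(x,x')=\int g_u(x)g_u(x')\lambda(du)$ for measurable $g_u\ge0$.

For the Gaussian kernel of bandwidth $h$, take $g_u(x)=e^{-\|x-u\|^2/h^2}$ and $\lambda(du)=(2/\pi h^2)^{d/2}du$. To sample a patch, draw a pair $(x,x')$ from the equal mixture of the samples, tilted by $k(x,x')$. Then draw $u\sim\mathcal N((x+x')/2,\,h^2\mathrm{Id}/4)$.

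Mixtures preserve the assumption. By Schoenberg's theorem [19], a continuous radial kernel with unit diagonal that is positive definite in every dimension is a mixture of the kernels $e^{-t\|x-x'\|^2}$, $t\ge0$. All such kernels therefore qualify.

**Assumption A.2 (Clean fraction and sizes).** We have $n\ge2$, $N_q\ge2$, $m_0\le m\le N$, and $\phi\ge\alpha>0$. The estimator does not use $\alpha$.

## B Proofs of the Results in the Main Text

### B.1 The Sequential Search

**Lemma B.1.** *On an admissible patch with $y=y_u\le9$, a search of depth $H$ uses at most $53H$ probes in expectation, and*

$$
\mathbb EZ=y,\qquad \frac{y^2}{y+2^{1-H}}\le\mathbb EZ^2\le C(y+2^{-H}).
$$

*For system (3), also $\mathbb E|Z|^3\le C(y+2^{-H})$.*

*Proof.* Let $\Sigma$ be the covariance of a probe. Since $0\preceq\Sigma\preceq\mathbb E\zeta\zeta^\top$, admissibility gives $\|\Sigma\|_F\le1$. The Hoeffding decomposition yields $\mathbb EU_t=y$ and

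$$
\operatorname{Var}U_t=\frac{4\langle\mathbb E\xi,\Sigma\,\mathbb E\xi\rangle}{t}+\frac{2\|\Sigma\|_F^2}{t(t-1)}\le\frac{4y}t+\frac4{t^2}. \tag{8}
$$

Apply Chebyshev's inequality to a vote.

- If $ty\le1$, a large vote has probability at most $8/49<1/6$. The expected number of votes is then at most $3/2$. By Hoeffding's inequality, the chance of no move within $5H$ votes is at most $e^{-10H/9}\le2^{-H}$.
- If $ty\ge160$, a small vote has probability at most $16/(ty)+16/(ty)^2<1/9$. By gambler's ruin, the chance of a move is at most $1/8$.

Let $\kappa$ be the final level of the search when the coin tosses are omitted. The first case gives

$$
\mathbb E2^{-\kappa}\le y+2^{-H}+\sum_{i\ge1}2^{-i}2^{-H}=y+2^{1-H}. \tag{9}
$$

The three terms account for $2^\kappa y>1$, for $\kappa=H$, and for all other stops.

If $y>0$, let $i_0$ be the least integer with $2^{i_0}y\ge160$. The second case gives $\mathbb P(\kappa\ge i_0+j)\le8^{-j}$ for $j\ge0$. Hence

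$$
\mathbb E2^\kappa\le C/y,\qquad \mathbb E4^\kappa\le C/y^2. \tag{10}
$$

Given $\kappa$, the actual search survives its coin tosses with probability $2^{-\kappa}$, and then returns $2^\kappa U_{2^\kappa}$ from fresh probes. Thus $\mathbb EZ=y$, and (8) gives

$$
y^2\,\mathbb E2^\kappa\le\mathbb EZ^2\le y^2\,\mathbb E2^\kappa+4y+4\,\mathbb E2^{-\kappa}.
$$

Both second-moment bounds follow from (9), (10) and $\mathbb E2^\kappa\ge1/\mathbb E2^{-\kappa}$.

For system (3), probes are scalars bounded by two. Their average $\bar\xi$ satisfies $|U_t|\le2\bar\xi^2+8/t$ and $\mathbb E\bar\xi^6\le C(y^3+t^{-3})$. Therefore

$$
\mathbb E|Z|^3\le C\big(y^3\,\mathbb E4^\kappa+\mathbb E2^{-\kappa}\big)\le C(y+2^{-H}).
$$

Finally, level $i$ costs $2^i$ probes per vote, and voting there begins with probability at most $2^{-i}\mathbb P(\kappa\ge i)$. Levels with $2^iy\le1$ thus cost at most $3H/2$ in total. At most eight levels have $1<2^iy<160$, so

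$$
\sum_{i:\,2^iy>1}\mathbb P(\kappa\ge i)\le8+8/7<10 .
$$

These levels cost at most $50H$. The final batch costs one probe in expectation. ∎

*Proof of Theorem 2.1.* Admissibility gives $\|\mathbb E\zeta\|\le1$. If $\|b_u\|\le2$, then $y_u\le9$ and Lemma B.1 applies.

If $\|b_u\|>2$, then $\sqrt{y_u}\ge\|b_u\|/2>1$ and

$$
Z=\langle b_u,\zeta+\zeta'\rangle+\langle\zeta,\zeta'\rangle .
$$

This variable costs two probes, has mean $y_u-\|b_u\|^2$, and satisfies $\|Z\|_2\le2\|b_u\|+1\le5\sqrt{y_u}$.

Put $x=Q/\Gamma$. By (2), every round is unbiased for $Q$, costs at most $m/2$ in expectation, and has variance at most

$$
C\,\Gamma^2H(x+2^{-H})/m. \tag{11}
$$

Conditioning on the pilot proves the claims about cost and bias. It also gives

$$
\operatorname{Var}\widehat Q\le\frac{C\Gamma^2}{m}\,\mathbb E\big[(x+\hat x)\log(1/\hat x)\big]. \tag{12}
$$

Let $Y$ be the pilot output divided by $\Gamma$. By (11), $\operatorname{Var}Y\le C\ell_m(x+\ell_m)$. Consequently $\mathbb E\hat x\le\ell_m+\mathbb E|Y|\le C(x+\ell_m)$.

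If $x\le\ell_m$, the right side of (12) is at most $C\Gamma^2\ell_m^2$.

Suppose $x>\ell_m$. On $\{Y\ge x/2\}$ we have $\log(1/\hat x)\le C\log(2+1/x)$. The complement has probability at most $C\ell_m/x$. There $\hat x\le x$ and

$$
\log(1/\hat x)\le\log(2+1/x)+\log(x/\ell_m).
$$

Since $(\ell_m/x)\log(x/\ell_m)\le1$, the expectation in (12) is at most $Cx\log(2+1/x)$. ∎

### B.2 Oracle Recovery and Asymptotic Normality

*Proof of Theorem 3.1.* Nonnegativity of the kernel and (2)–(3) give

$$
\frac1n+\frac1N\le4\bar k,\qquad Q\le4\bar k,\qquad \frac1{N_q}\le\|\mu_\star\|^2\le\frac{4\bar k}{\phi^2}.
$$

Together with (1), these imply $\delta^2\le C_\alpha$ and $Q+1/N\le C_\alpha\bar k\delta^2$. They also imply

$$
\Big|\frac{1-\|\mu_\star\|^2}{N_q-1}-\frac1{N\phi}\Big|=\frac{\|\mu_\star\|^2-1/N_q}{N_q-1}\le\frac{C_\alpha\bar k}{m}. \tag{13}
$$

Before truncation, $\hat\phi$ is unbiased for $\phi$ with variance at most $1/m'$. It deviates by more than $\alpha/2$ with probability at most $2e^{-c\alpha^2m}$. Since $\hat\phi\ge1/m$, it follows that

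$$
\|\hat\phi^{-i}-\phi^{-i}\|_2\le C_\alpha/\sqrt m,\qquad i=1,2 .
$$

Subtract (1) from (5) and use the independence of $\widehat Q$ and $\hat\phi$. The $L^2$ error is at most

$$
C_\alpha\Big(\|\widehat Q-Q\|_2+\frac{Q+1/N}{\sqrt m}+\frac{\bar k}m\Big).
$$

Theorem 2.1 and the bounds above make each term at most $C_\alpha\bar k\rho_m(\delta^2)$. ∎

*Proof of Theorem 3.2.* Put $x=Q/\Gamma\le1$. By (1), $Q\ge\alpha^2\widehat{\mathrm{MMD}}^2_\star$. Hence $x/\ell_m\to\infty$ and $1/N\le C_\alpha\Gamma x$.

With probability tending to one, the pilot gives $2^{-H}\le\hat x\le2x$. Condition on such a pilot. Averaging Lemma B.1 over patches, and using convexity for the lower bound, gives

$$
\mathbb EZ^2\ge x/5,\qquad \mathbb E|Z|^3\le Cx .
$$

The first coin toss makes $Z=0$ with probability at least $1/2$. By Cauchy–Schwarz, $\operatorname{Var}Z\ge\mathbb EZ^2/2\ge x/10$. Thus $\sigma^2\ge\Gamma^2x/(10B)\ge\Gamma^2x/(10m)$.

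Taylor expansion and (13) express the error as

$$
\frac{\widehat Q-Q}{\phi^2}-\Big(\frac{2Q}{\phi^3}-\frac1{N\phi^2}\Big)\frac1{m'}\sum_i(\Delta_{J_i}-\mathbb E\Delta_{J_i})+O_{\mathbb P}\Big(\frac\sigma{\sqrt m}+\frac\Gamma m\Big).
$$

The remainder is $o_{\mathbb P}(\sigma)$. The leading part is a sum of independent centered variables with total variance $\sigma^2$. The sum of their third absolute moments, divided by $\sigma^3$, is at most $C_\alpha\{(Bx)^{-1/2}+m^{-1/2}\}$. This tends to zero uniformly over the retained pilots, because $B\ge c/\ell_m$. Lyapunov's theorem completes the proof. ∎

### B.3 Verification of the Examples

For Example 1, the cells are the vertices. Put $t=e^{-d}$. The Gram matrix of the vertices is the $d$-fold tensor power of $\begin{pmatrix}1&t\\t&1\end{pmatrix}$. Its eigenvalues lie between $(1-t)^d$ and $(1+t)^d$, and $\bar k=(1+t)^d/M$.

Let $Y_v$ be the average of $2I_j-1$ in cell $v$. Then

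$$
\frac1N\sum_jI_j\psi_j=\frac1{2M}\sum_v(Y_v-\bar Y)\,k(v,\cdot),\qquad 2\phi-1=\bar Y .
$$

Hence $|4Q/\bar k-\operatorname{var}(Y)|\le2dt\le3/M$. Since $\mathbb E_\theta(Y_v-\theta_v)^2\le1/M$, we also have $\mathbb E_\theta(\operatorname{var}(Y)-\operatorname{var}(\theta))^2\le4/M$. The three terms in (6) are therefore at most $25/M$, $1/M$ and $2/M$.

For Example 2, Lyapunov's convexity theorem for nonatomic vector measures gives a partition $A_1,\dots,A_M$ with equal masses under both $r\,dx$ and $r^2dx$. Put $V_v=N^{-1}\sum_{j:W_j\in A_v}\psi_j$. At fixed bandwidth $h$, the law of large numbers shows that $V_v$ converges to the embedding of $r(\mathbf 1_{A_v}-1/M)$. Likewise, $\bar k$ converges to the squared norm of the embedding of $r$, and each cell proportion converges to $1/M$.

After division by $(2\pi h^2)^{d/2}$, Gaussian embedding inner products converge to $L^2$ inner products as $h\to0$. In this iterated limit,

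$$
\langle V_v,V_{v'}\rangle/\bar k\longrightarrow\mathbf 1\{v=v'\}/M-1/M^2 .
$$

Under $\mathbb E_\theta$, the vector $N^{-1}\sum_jI_j\psi_j$ equals $\sum_v(1+\theta_v)V_v/2$ plus noise of mean squared norm at most $1/N$. Since $Q/\bar k\le4$, all terms in (6) tend to zero in the same limit, uniformly in $\theta$. ∎

### B.4 Lower Bounds

We use priors under which the $\theta_v$ are independent and symmetric. Put $\beta=M^{-1}\sum_v\mathbb E\theta_v^2$. Independence and (6) give

$$
\|4Q/\bar k-\beta\|_2+\|2\phi-1\|_2\le C/\sqrt M. \tag{14}
$$

By (1) and Chebyshev's inequality, with prior probability at least $0.99$,

$$
\phi\ge1/4,\qquad \big|\widehat{\mathrm{MMD}}^2_\star/\bar k-\beta\big|\le C/\sqrt M. \tag{15}
$$

Suppose two priors have values of $\beta$ separated by $G$, and the error bound in (15) is at most $G/4$. Suppose also that their audit transcripts have total variation distance at most $1/4$. Thresholding any estimator at the midpoint gives a test with error probability at least $3/8$ under one prior. Therefore some labeling satisfying (15) gives estimation error at least $\bar kG/4$ with probability at least $1/4$. We call this the two-prior argument.

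The following lemma limits what any stopping rule can learn about a bias of unknown sign.

**Lemma B.2.** *Let $\chi_1,\chi_2,\dots$ be adapted signs, each conditionally fair given the past. Let $\tau$ be a bounded stopping time. For $a=2^{-i}$, $i\ge1$, put*

$$
R_i=\frac12\prod_{t\le\tau}(1+a\chi_t)+\frac12\prod_{t\le\tau}(1-a\chi_t).
$$

*Then*

$$
\sum_{i\ge1}4^i\,\mathbb E\frac{(R_i-1)^2}{R_i+1}\le C\,\mathbb E\tau .
$$

*Proof.* Let $S_t=\sum_{j\le t}\chi_j$ and $S^*=\max_{t\le\tau}|S_t|$. Fix $i$. The two products at time $t$ are

$$
L_t^\pm=(1-a^2)^{t/2}\exp(\pm S_t\operatorname{artanh}a)\le e^{\pm aS_t}.
$$

Their average $R(t)$ is a martingale with increments $a(L_t^+-L_t^-)\chi_{t+1}/2$.

Let $\tau'$ be the minimum of $\tau$ and the first time $|S_t|=2^i$. For $t\le\tau'$ we have $R(t)\le e$ and $|L_t^+-L_t^-|\le Ca|S_t|$. The conditional mean of $S_{t+1}^4-S_t^4$ is $6S_t^2+1$, so

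$$
\mathbb E(R(\tau')-1)^2\le Ca^4\,\mathbb E\sum_{t<\tau'}S_t^2\le Ca^4\,\mathbb ES_{\tau'}^4 .
$$

This bounds the contribution of $\{\tau'=\tau\}$.

On $\{\tau'<\tau\}$, use $(R_i-1)^2/(R_i+1)\le R_i+1$. By optional stopping, the conditional mean of this bound at time $\tau'$ is at most $e+1=(e+1)a^4S_{\tau'}^4$. Hence

$$
4^i\,\mathbb E\frac{(R_i-1)^2}{R_i+1}\le C\,4^{-i}\,\mathbb E\min(S^*,2^i)^4 .
$$

Summing two geometric series gives $\sum_i4^{-i}\min(S^*,2^i)^4\le3(S^*)^2$. Doob's inequality gives $\mathbb E(S^*)^2\le4\,\mathbb E\tau$. ∎

*Proof of Theorem 3.3(a).* Put $\beta=x/100$, and let $K$ be the largest integer with $4^K\le1/(4\beta)$. Then $K\ge2$ and $K\asymp\log(2+1/x)$. Set

$$
\omega_i=\frac{\beta4^i}{K}\quad(1\le i\le K),\qquad \eta=c_1\sqrt{\frac K{\beta m}} .
$$

We have $\sum_i\omega_i\le1/6$. Since $x\ge\ell_m$, a small absolute constant $c_1$ ensures $\eta\le1/2$.

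Under prior $P$, each $\theta_v$ has magnitude $2^{-i}$ with probability $\omega_i$, with a fair sign, and is zero otherwise. Under $P'$, replace $\omega_i$ by $(1+\eta)\omega_i$. The second moments are $\beta$ and $(1+\eta)\beta$. Their gap is

$$
G=c_1\sqrt{\beta K/m}\ge c\,c_1\rho_m(x).
$$

Include the audit's randomness in its transcript. Let $\tau_v$ count the distinct labels revealed in cell $v$. Define $R_{iv}$ as in Lemma B.2 from the revealed signs $2I_j-1$ in that cell. Relative to fair labels, the transcript has density $\prod_v\Lambda_v$ under $P$, where

$$
\Lambda_v=1+\sum_i\omega_i(R_{iv}-1)\ge5/6 .
$$

Under $P'$, the factors are $\Lambda_v+\eta(\Lambda_v-1)$.

Let $P_v$ be obtained from $P$ by forcing $\theta_v=0$. On transcripts, $dP/dP_v=\Lambda_v$, so $\mathbb E_P[(\Lambda_v-1)/\Lambda_v]=0$. Using $-\log(1+u)\le-u+u^2$ for $u\ge-1/2$, the divergence between the transcript laws satisfies

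$$
\mathrm{KL}(P\|P')\le\eta^2\sum_v\mathbb E_{P_v}\frac{(\Lambda_v-1)^2}{\Lambda_v}
\le\eta^2\sum_v\sum_i\omega_i\,\mathbb E_{P_v}\frac{(R_{iv}-1)^2}{R_{iv}+1}.
$$

The second step is Cauchy–Schwarz, together with $\sum_i\omega_i(R_{iv}+1)\le\Lambda_v$.

Under $P_v$, condition on the other cells' labels and on the audit's randomness. Successive signs revealed in cell $v$ are fair, and $\tau_v\le N$ is a stopping time for them. Lemma B.2 and $\Lambda_v\ge5/6$ give

$$
\mathrm{KL}(P\|P')\le\frac{C\eta^2\beta}K\sum_v\mathbb E_{P_v}\tau_v\le\frac{C\eta^2\beta}K\sum_v\mathbb E_P\tau_v\le Cc_1^2 .
$$

Choose $c_1$ so that Pinsker's inequality bounds total variation by $1/4$. Then choose the constant in $M\ge Cm^2$ so that the error in (15) is at most $G/4$. For either prior, (15) and (6) imply $\delta^2\le x$. The two-prior argument finishes the proof. ∎

*Proof of Theorem 3.3(b).* Choose the $M/2$ cells with the smallest expected audit counts. Each count has mean at most $2m/M$. By $\pi_{jl}\le\pi_j\pi_l$, the probability that any of these cells receives two audits is at most $m^2/M$.

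Compare $\theta=0$ with the prior that assigns independent fair signs to $\theta_v$ on these cells and zero elsewhere. Given an audit set with no such collision, both priors produce independent fair labels. Their total variation distance is thus at most $m^2/M$, while their values of $\beta$ are $0$ and $1/2$. Apply the two-prior argument. ∎

*Proof of Theorem 3.3(c).* We may assume that $\gamma$ is below a small absolute constant. Since increasing $\gamma$ preserves (7) and $m\ge m_0$, it suffices to treat $\gamma\ge1/m$.

Write $T=4\widetilde Q/\bar k$ as a multilinear polynomial in the signs $2I_j-1$. Let $t_0$ be its constant coefficient. Let $D_v$ be the sum of its pair coefficients within cell $v$, and let $n_v$ be the number of audited points there.

Under $\theta=0$, (7) and (14) give $\mathbb ET^2\le C\gamma^2$. Parseval's identity and Cauchy–Schwarz imply

$$
\mathbb Et_0^2+\mathbb E\sum_{v:\,n_v\ge2}D_v^2/n_v^2\le C\gamma^2. \tag{16}
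$$

Next let $\theta_v$ equal $0,1,-1$ with probabilities $1/2,1/4,1/4$. Then (7) and (14) give $\mathbb E(T-1/2)^2\le C\gamma$. By symmetry,

$$
\mathbb E\big[T\mid L,(\theta_v^2)_v\big]=t_0+\sum_vD_v\theta_v^2 .
$$

Jensen's inequality therefore yields

$$
\mathbb E\Big(t_0+\frac12\sum_vD_v-\frac12\Big)^2+\frac14\,\mathbb E\sum_vD_v^2\le C\gamma. \tag{17}
$$

For small $\gamma$, (16) and (17) force $\mathbb E\sum_vD_v\ge1/2$.

Split this sum according to whether $n_v\le s$. We have $\mathbb E\sum_{n_v\le s}n_v^2\le ms$ and $\mathbb E\#\{v:n_v>s\}\le m/s$. Cauchy–Schwarz, with (16) on the first part and (17) on the second, gives

$$
\frac12\le C\gamma\sqrt{ms}+C\sqrt{\gamma m/s}.
$$

Taking $s=\gamma^{-1/2}$ proves $\gamma\ge cm^{-2/3}$. ∎

*Proof of Proposition 3.4.* Divide the segment joining a minimizer and a maximizer of $F$ into $K=\lceil10\sqrt m\rceil$ equal steps. Across some step, $F$ changes by at least $\Omega/K$.

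Use the endpoints of that step as success probabilities for independent labels. Each revealed label contributes at most $4/(3K^2)$ to the Kullback–Leibler divergence. The chain rule bounds the transcript divergence by $1/75$, so total variation is below $1/4$.

At either endpoint $\eta$, both $N^{-1}\sum_j(I_j-\eta_j)\psi_j$ and $N^{-1}\sum_j(I_j-\eta_j)$ have mean squared norm at most $1/N$. Also $\|N^{-1}\sum_j\eta_j\psi_j\|\le2\sqrt{\bar k}$ and $1/(4N)\le\bar k\le1$. By (1), with probability at least $0.99$ we have $\phi\ge1/8$ and

$$
\Big|\widehat{\mathrm{MMD}}^2_\star-F(\eta)+\frac{1-\|\mu_X\|^2}{n-1}\Big|\le C\sqrt{\bar k/N}.
$$

Thresholding at the midpoint, as in the two-prior argument, proves the claim. ∎
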